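\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\smallparagraph}[1]{\smallskip\noindent\textbf{#1}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\Hist}{\mathcal{H}}
\newcommand{\Tr}{\mathbf{P}}
\newcommand{\Rw}{\mathcal{R}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\lTr}{\overline{\mathbf{P}}}
\newcommand{\lRw}{\overline{\mathcal{R}}}
\newcommand{\lOb}{\overline{\mathcal{O}}}
\newcommand{\lV}{\overline{V}}
\newcommand{\lQ}{\overline{Q}}
\newcommand{\lB}{\overline{B}}
\newcommand{\ltau}{\bar{\tau}}
\newcommand{\lpi}{\bar{\pi}}
\newcommand{\sreset}{s_{\mathsf{reset}}}
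\newcommand{\hreset}{h_{\mathsf{reset}}}

\title{Believing in One Step\\
\large A Short Proof of the Value Difference Bounds for Latent POMDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Partially Observable Markov Decision Process (POMDP), an agent may learn both a latent model and a rule for updating its beliefs. Avalos et al.\ bound the resulting value error by six training losses, and deduce that close beliefs have close values. We derive both guarantees from one inequality, whose proof compares a single step of the two models and sums a geometric series. It uses no bisimulation, ergodic theorem, transport duality or value iteration. Our constant is the span of the latent rewards, which gives the printed bounds whenever those rewards keep one sign. For rewards of both signs we show that the printed bounds are false, and that our constant in the model bound is sharp. The representation bound also gains an explicit Lipschitz constant and loses its additive slack.
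\end{abstract}

\section{Introduction}

A \emph{Partially Observable Markov Decision Process} (POMDP) hides its state from the agent, which must therefore act on its history of actions and observations. The posterior distribution of the state, or \emph{belief}, summarizes that history without loss, but computing it takes a model and an expensive integration. The \emph{Wasserstein Belief Updater} of \citet{avalos} learns a latent model together with an encoder that imitates the model's belief update. Their main theorem, on \emph{model quality}, bounds the average gap between real and latent values by the training losses. Its companion, on \emph{representation quality}, compares the values of histories that receive close encodings.

The original proof has three stages. A stationary distribution over histories is obtained from a bisimulation and an ergodic theorem. The value gap is then expanded along two long chains of inequalities, one for rewards and one for future values. Finally, value iteration and piecewise linearity show that the optimal latent value is almost Lipschitz.

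In this paper, we replace these stages by \emph{one estimate that holds for every candidate value function}. Backing up the candidate once in the latent model gives a function of the latent state that ranges over the same interval. This function carries rewards and future values together, and four one-line comparisons account for all six losses. The two theorems are two choices of the candidate. The proof of the model bound is self-contained, and the representation bound adds only Bellman's optimality principle. One constant in the original statements has to be corrected when rewards change sign (Remark~\ref{rmk:constant}).

\smallparagraph{Other related work.}
Passing from one-step errors to value errors is the principle of the simulation lemma \citep{kearns}. The telescoping form that we use is classical \citep{kakade,munos}. The closest precursors of the model bound are the value transfer lemma of \citet{mcallester}, which averages over histories but assumes an exact model, and the local bounds of \citet{gelada} for fully observable environments. The latter supply the use of stationarity and the division by the mass of a state; \citet{deepspi} continue that line. \citet{ais} and \citet{lee} give further error bounds for POMDPs, in terms of different losses. We know of no proof of the present bounds other than that of \citet{avalos}. The losses are theirs, and so is the order in which we exchange real components for latent ones. Our contribution is to make these exchanges once, on a single function and for an arbitrary candidate.

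\section{Background}

\subsection{Total Variation}
All spaces are standard Borel and all maps are measurable. The \emph{total variation distance} between distributions is $d(P,Q)=\sup_A|P(A)-Q(A)|$. If $u$ takes values in an interval $[c,c+K]$, then $\E_P u=c+\int_c^{c+K}P(u>t)\,dt$, and hence
\begin{equation}\label{eq:tv}
|\E\nolimits_P u-\E\nolimits_Q u|\le K\,d(P,Q).
\end{equation}

\subsection{Episodes and Histories}
The environment has states $\mathcal S$, actions $\mathcal A$, observations $\Omega$, transitions $\Tr(\cdot\mid s,a)$, observation function $\Ob(\cdot\mid s',a)$, rewards $\Rw(s,a)$, initial state $s_I$ and discount $\gamma\in[0,1)$. We keep the episodic setting of \citet[Appendix~C]{avalos}.

\begin{assumption}[Episodes]\label{ass:episodes}
Some state $\sreset\ne s_I$ is reached almost surely under every policy. From it, every action leads to $s_I$ with positive probability, and to $\sreset$ otherwise. It always emits an observation $o^\star$ that no other state emits.
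\end{assumption}

A \emph{history} $h$ lists the actions and observations of the current episode. The empty history is $\star$, and an extra history $\hreset$ stands for waiting in the reset state. Their last observations are taken to be a fixed $o_I\neq o^\star$ and $o^\star$, respectively. The successor $h\cdot a\cdot o'$ is obtained by concatenation, unless $h$ ends in $o^\star$. In that case it is $\hreset$ if $o'=o^\star$, and $\star$ otherwise. The belief $\tau^*(h)$ is the conditional law of the current state given $h$.

\subsection{Latent Models and Their Values}
The \emph{latent POMDP} shares $\mathcal A$, $\Omega$ and $\gamma$. It has a finite state space $\overline{\mathcal S}$, transitions $\lTr$, bounded rewards $\lRw$ and observation function $\lOb(\cdot\mid x)$ for $x\in\overline{\mathcal S}$. An embedding $\phi\colon\mathcal S\times\Omega\to\overline{\mathcal S}$ links it to the environment. As in the full statement of the original theorem \citep[Theorem~E.7]{avalos}, we work at zero temperature: $\overline{\mathcal S}$ carries the discrete metric, so its Wasserstein distance is $d$.

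Let $\ltau(b,a,o')$ be the Bayes update of the latent model, chosen arbitrarily on observations of zero likelihood, and let $\varphi(b,a,o')$ be the learned \emph{belief encoder}. Iterating them along $h$ from the initial latent state gives beliefs $\ltau^*(h)$ and $\varphi^*(h)$. At $\hreset$ these take any fixed values.

\smallparagraph{Values.}
A \emph{latent policy} $\lpi$ plays $a\sim\lpi(\cdot\mid\varphi^*(h))$ in both models. Its Bellman operators act on bounded functions $W$ of the history by
\begin{align*}
BW(h)&=\E_{a}\ \E_{s\sim\tau^*(h)}\Big[\Rw(s,a)+\gamma\E_{s'\sim\Tr(\cdot\mid s,a)}\ \E_{o'\sim\Ob(\cdot\mid s',a)}W(h\cdot a\cdot o')\Big],\\
\lB W(h)&=\E_{a}\ \E_{x\sim\ltau^*(h)}\Big[\lRw(x,a)+\gamma\E_{x'\sim\lTr(\cdot\mid x,a)}\ \E_{o'\sim\lOb(\cdot\mid x')}W(h\cdot a\cdot o')\Big].
\end{align*}
Write $BW=r+\gamma TW$, where $r$ is the expected immediate reward and $T$ is the transition operator of the real chain of histories. The real value is $V=\sum_{t\ge0}\gamma^tT^tr$. We assume that this series is well defined, but $\Rw$ need not be bounded. The latent value $\lV$ is the corresponding series for $\lB$, so $\lB\,\lV=\lV$. These are the two functions compared in the proof of \citet[Theorem~E.7]{avalos}.

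\section{Bounding the Values}

\subsection{Losses}
Fix a latent policy $\lpi$. The only property of the history distribution that we need is invariance.

\begin{lemma}\label{lem:invariant}
There is a nonzero measure $\Hist$ on histories such that
\begin{equation}\label{eq:invariant}
\textstyle\int Tu\,d\Hist=\int u\,d\Hist\qquad\text{for every }u\ge0.
\end{equation}
It can be normalized to a probability if the mean return time to $\star$ is finite \emph{(proof in Appendix~\ref{app:invariant})}.
\end{lemma}

From now on $\Hist$ is \emph{any} measure satisfying Eq.~\ref{eq:invariant}, for instance the stationary distribution of \citet{avalos}. Put $\norm{u}=\int|u|\,d\Hist$. Given $h$ with last observation $o$, draw independently
\[
a\sim\lpi(\cdot\mid\varphi^*(h)),\qquad s\sim\tau^*(h),\qquad \hat z\sim\varphi^*(h).
\]
Then set $z=\phi(s,o)$ and draw $s'\sim\Tr(\cdot\mid s,a)$ and $o'\sim\Ob(\cdot\mid s',a)$. Thus $z$ is the embedded state and $\hat z$ is a believed state. A plain $\E$ averages over these draws and integrates $h$ against $\Hist$.

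\smallparagraph{Local losses.}
With $\phi\Tr(\cdot\mid s,a)$ denoting the law of $\phi(s',o')$ given $s$ and $a$, let
\begin{gather*}
L_{\Rw}=\E\big|\Rw(s,a)-\lRw(z,a)\big|,\qquad
L_{\Tr}=\E d\big(\phi\Tr(\cdot\mid s,a),\lTr(\cdot\mid z,a)\big),\\
L_{\Ob}=\E d\Big(\Ob(\cdot\mid s',a),\ \E_{\omega\sim\Ob(\cdot\mid s',a)}\lOb(\cdot\mid\phi(s',\omega))\Big).
\end{gather*}

\smallparagraph{Belief losses.}
The encoder is measured by
\begin{gather*}
L^\varphi_{\lRw}=\E\big|\lRw(z,a)-\lRw(\hat z,a)\big|,\qquad
L^\varphi_{\lTr}=\E d\big(\lTr(\cdot\mid z,a),\lTr(\cdot\mid\hat z,a)\big),\\
L_{\ltau}=\E d\big(\ltau^*(h),\varphi^*(h)\big).
\end{gather*}

\subsection{Guarantees}
Let $\rho=\sup\lRw-\inf\lRw$ and $K=\rho/(1-\gamma)$, and collect the losses in
\[
\Lambda=L_{\Rw}+L^\varphi_{\lRw}+\rho L_{\ltau}+\gamma K\big(L_{\Tr}+L^\varphi_{\lTr}+L_{\ltau}+L_{\Ob}\big).
\]

\begin{theorem}[Model quality]\label{thm:model}
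For every latent policy,
\[
\E_{h\sim\Hist}\big|V(h)-\lV(h)\big|\le\frac{\Lambda}{1-\gamma}.
\]
\end{theorem}

The second guarantee concerns an optimal policy of the latent POMDP, so it needs histories and latent beliefs to advance together:
\begin{equation}\label{eq:filter}
\ltau^*(h\cdot a\cdot o')=\ltau(\ltau^*(h),a,o').
\end{equation}
Within an episode this is the definition of $\ltau^*$. Across a reset it says that the latent model restarts with the environment, as it does when it has its own reset state observed through $o^\star$. \citet{avalos} use this convention tacitly when they pass between latent values of histories and of beliefs. Theorem~\ref{thm:model} does not use it.

\begin{theorem}[Representation quality]\label{thm:representation}
Suppose that Eq.~\ref{eq:filter} holds and that $\lpi$ is optimal in the latent POMDP from every belief. For all histories $h_1,h_2$ of positive mass,
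\[
|V(h_1)-V(h_2)|\le K\,d\big(\varphi^*(h_1),\varphi^*(h_2)\big)
+\frac{\Lambda+3KL_{\ltau}}{1-\gamma}\left(\frac1{\Hist(h_1)}+\frac1{\Hist(h_2)}\right).
\]
\end{theorem}

The original version of Theorem~\ref{thm:representation} has an additive $\epsilon>0$ and an unspecified constant depending on $\epsilon$, and it requires the variance of $\lOb$ to vanish. Here that constant can be taken to be $3K$, with $\epsilon=0$ and any $\lOb$. The proofs are in Section~\ref{sec:proof} and Appendix~\ref{app:representation}.

\begin{remark}[The constant]\label{rmk:constant}
\citet{avalos} print $\|\lRw\|_\infty$ where we have $\rho$. If $\lRw$ keeps one sign, then $\rho\le\|\lRw\|_\infty$ and their inequalities follow from ours. In general $\rho\le2\|\lRw\|_\infty$, so they follow for all rewards if distances between distributions are normalized as $2d$. With the stated normalization $d$ and rewards of both signs, they are false (Section~\ref{sec:examples}). The missing factor comes from their Property~E.5, which states Eq.~\ref{eq:tv} with $\sup|u|$ in place of the length of the range of $u$.
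\end{remark}

\section{Comparing a Single Step}\label{sec:proof}

Every discounted sum of latent rewards lies in the interval
\[
I=\Big[\frac{\inf\lRw}{1-\gamma},\ \frac{\sup\lRw}{1-\gamma}\Big].
\]
This interval has length $K$, and $\lRw(x,a)+\gamma I\subseteq I$ for all $x$ and $a$. The next lemma says that an $I$-valued function which nearly solves the \emph{latent} Bellman equation is close to the \emph{real} value.

\begin{lemma}[Value transfer]\label{lem:transfer}
Every function $W$ from histories to $I$ satisfies
\[
(1-\gamma)\norm{V-W}\le\Lambda+\norm{\lB W-W}.
\]
\end{lemma}

\begin{proof}
Let $e=BW-W=r+\gamma TW-W$. Since $W$ is bounded, the series $\sum_t\gamma^tT^te$ telescopes to $V-W$. Eq.~\ref{eq:invariant} gives $\norm{T^te}\le\int T^t|e|\,d\Hist=\norm{e}$. Therefore
\[
(1-\gamma)\norm{V-W}\le\norm{e}\le\norm{BW-\lB W}+\norm{\lB W-W}.
\]
It remains to show that $\norm{BW-\lB W}\le\Lambda$. For given $h$ and $a$, define on latent states
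\[
g(x)=\E_{\omega\sim\lOb(\cdot\mid x)}W(h\cdot a\cdot\omega),\qquad
f(x)=\lRw(x,a)+\gamma\E_{x'\sim\lTr(\cdot\mid x,a)}g(x').
\]
Both take values in $I$. Consider the following functions of $(h,a)$:
\begin{gather*}
X_0=\E\big[\Rw(s,a)+\gamma W(h\cdot a\cdot o')\bigm|h,a\big],\qquad
X_1=\E\big[\Rw(s,a)+\gamma g(\phi(s',o'))\bigm|h,a\big],\\
X_2=\E[f(z)\mid h,a],\qquad X_3=\E[f(\hat z)\mid h,a],\qquad X_4=\E_{x\sim\ltau^*(h)}f(x).
\end{gather*}
Averaging over $a$ turns $X_0$ into $BW(h)$ and $X_4$ into $\lB W(h)$. Each line below applies Eq.~\ref{eq:tv} once, to the function named on the right with the listed variables fixed, and then averages:
\begin{align*}
\E|X_0-X_1|&\le\gamma KL_{\Ob}, \tag{$\omega\mapsto W(h\cdot a\cdot\omega)$, given $h,a,s'$}\\
\E|X_1-X_2|&\le L_{\Rw}+\gamma KL_{\Tr}, \tag{$g$, given $h,a,s$}\\
\E|X_2-X_3|&\le L^\varphi_{\lRw}+\gamma KL^\varphi_{\lTr}, \tag{$g$, given $h,a,s,\hat z$}\\
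\E|X_3-X_4|&\le KL_{\ltau}. \tag{$f$, given $h,a$}
\end{align*}
Since $K=\rho+\gamma K$, the right-hand sides add up to $\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:model}]
Take $W=\lV$, which has values in $I$ and satisfies $\lB W=W$.
\end{proof}

\section{Examples}\label{sec:examples}

We now show that the correction in Remark~\ref{rmk:constant} is needed in both theorems. Each example has a single action, deterministic observations, an exact encoder $\varphi=\ltau$, and $\|\lRw\|_\infty=1$ with $\rho=2$. We take $\Hist$ to be the stationary probability. Along real histories the latent belief is the Dirac mass at the embedded state, and $L_{\Tr}$ is the only nonzero loss.

\begin{example}[Model quality]
We use a leak into an absorbing state, a familiar extremal case for simulation lemmas \citep[cf.][]{lobel}. Fix $\gamma\in(0,1)$. The environment has two observed states, $s_I$ and $\sreset$, both with reward $1$. From $s_I$ it moves to either state with probability $1/2$, and from $\sreset$ it moves to $s_I$. The latent model adds an observed absorbing state with reward $-1$. From $s_I$ it enters that state with probability $\eta$, and otherwise it behaves like the environment. Let $\phi(s,o)=s$.

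The histories in state $s_I$ have mass $2/3$, so $L_{\Tr}=2\eta/3$. The gap $V-\lV$ equals a constant $D$ on those histories and $\gamma D$ on those in state $\sreset$, where
\[
D=\gamma\Big(\frac{2\eta}{1-\gamma}+(1-\eta)\frac{1+\gamma}{2}D\Big).
\]
Since $1-\gamma(1+\gamma)/2=(1-\gamma)(2+\gamma)/2$, we get, as $\eta\to0$,
\[
\norm{V-\lV}=\frac{2+\gamma}{3}D\sim\frac{2\gamma L_{\Tr}}{(1-\gamma)^2}=\frac{\Lambda}{1-\gamma}.
\]
So Theorem~\ref{thm:model} is asymptotically attained for every $\gamma\in(0,1)$, while the printed bound is half as large.
\end{example}

\begin{example}[Representation quality]
The states $s_I,u,v,\sreset$ have rewards $0,0,-1,1$. From $s_I$ the environment moves to $u,v,\sreset$ with probabilities $\frac14,\frac12,\frac14$. Both $u$ and $v$ lead to $\sreset$, which leads to $s_I$. Only $u$ and $s_I$ share an observation. The embedding merges these two states, and the merged state has the embedded transitions of $s_I$. The rest of the latent model copies the environment.

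Let $h_1$ be the history produced by the step from $s_I$ to $u$, and let $h_2=\star$. They have the same latent belief, $\Hist(h_1)=\frac14\Hist(h_2)$, and $L_{\Tr}=\frac34\Hist(h_1)$. Whatever its unspecified constant, the printed bound reads
\[
|V(h_1)-V(h_2)|\le\epsilon+\frac{15}{16}\cdot\frac{\gamma}{(1-\gamma)^2}.
\]
But $V(h_1)=\gamma+O(\gamma^2)$ and $V(h_2)=-\gamma/4+O(\gamma^2)$. The bound therefore fails for small $\gamma$ and $\epsilon=\gamma/8$.
\end{example}

\section{Conclusion}
The six losses of the Wasserstein Belief Updater bound the gap between the real and latent Bellman operators on every $I$-valued function. Applying this to the latent value gives the model guarantee, with a sharp constant. Applying it to the optimal latent value gives the representation guarantee, with explicit constants.

\smallparagraph{Future work.}
We have not tried to optimize the coefficient of $L_{\ltau}$ in Theorem~\ref{thm:representation}. At positive temperature, the same comparisons would require Lipschitz bounds on $f$ and $g$ for the latent metric.

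\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:invariant}: Counting over One Episode}\label{app:invariant}
We use the classical excursion measure (\citealp[Section~1.7]{norris}; see \citealp{huang} for episodic reinforcement learning).

\begin{proof}
Let $h_0=\star,h_1,\dots$ be the chain of histories, and let $N\ge1$ be its first return time to $\star$. By Assumption~\ref{ass:episodes}, the chain almost surely sees $o^\star$, and at $\hreset$ it has a fixed positive probability of moving to $\star$. Hence $N$ is almost surely finite. Define $\int u\,d\Hist=\mathbb E_\star\sum_{t<N}u(h_t)$, where $\mathbb E_\star$ is the expectation for this chain. The event $\{t<N\}$ is determined by $h_0,\dots,h_t$, so the Markov property and $h_N=h_0$ give
\[
\int Tu\,d\Hist=\mathbb E_\star\sum_{t<N}u(h_{t+1})=\int u\,d\Hist .
\]
The total mass of $\Hist$ is $\mathbb E_\star N$.
\end{proof}

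\section{Proof of Theorem~\ref{thm:representation}: Changing the Candidate}\label{app:representation}
A \emph{strategy} chooses actions from past actions and observations. Let $\lV^\star(b)$ be the supremum, over strategies, of the latent return from the initial distribution $b$. Let $\lQ^\star(b,a)$ be the same supremum over strategies that start with $a$. Bellman's optimality principle for POMDPs (\citealp{astrom}; \citealp[Chapters~9--10]{bs}) states that, for an optimal $\lpi$,
\begin{align}
\lQ^\star(b,a)&=\E_{x\sim b}\Big[\lRw(x,a)+\gamma\E_{x'\sim\lTr(\cdot\mid x,a)}\ \E_{o'\sim\lOb(\cdot\mid x')}\lV^\star(\ltau(b,a,o'))\Big],\label{eq:q}\\
\lV^\star(b)&=\E_{a\sim\lpi(\cdot\mid b)}\lQ^\star(b,a).\label{eq:v}
\end{align}
The Lipschitz argument in Part~1 below is standard (\citealp{smallwood,hsu}; recently \citealp[Lemma~8]{dobson}). Part~2 uses the usual estimate for acting greedily on approximate values \citep{singhyee}.

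\begin{proof}
\textbf{Part 1: Optimal values are Lipschitz.}
The return of a fixed strategy from $b$ is $\E_{x\sim b}\alpha(x)$, where $\alpha(x)\in I$ is its return from $x$. By Eq.~\ref{eq:tv}, this is $K$-Lipschitz in $b$ for the distance $d$. Taking suprema, $\lV^\star$ and every $\lQ^\star(\cdot,a)$ are $I$-valued and $K$-Lipschitz.

\smallparagraph{Part 2: The latent residual.}
Take $W=\lV^\star\circ\ltau^*$. Fix $h$, and write $\bar b=\ltau^*(h)$ and $\hat b=\varphi^*(h)$. By Eqs.~\ref{eq:filter} and~\ref{eq:q},
\[
\lB W(h)=\E_{a\sim\lpi(\cdot\mid\hat b)}\lQ^\star(\bar b,a),\qquad\text{while}\qquad W(h)=\lV^\star(\bar b).
\]
By Part~1 and Eq.~\ref{eq:v}, both are within $K\,d(\bar b,\hat b)$ of $\lV^\star(\hat b)$. Hence $\norm{\lB W-W}\le2KL_{\ltau}$ and $\|W-\lV^\star\circ\varphi^*\|\le KL_{\ltau}$.

\smallparagraph{Combining the parts.}
Lemma~\ref{lem:transfer} now yields
\begin{equation}\label{eq:average}
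\big\|V-\lV^\star\circ\varphi^*\big\|\le\frac{\Lambda+2KL_{\ltau}}{1-\gamma}+KL_{\ltau}\le\frac{\Lambda+3KL_{\ltau}}{1-\gamma}=:C.
\end{equation}
In particular, $|V(h_i)-\lV^\star(\varphi^*(h_i))|\le C/\Hist(h_i)$ for $i=1,2$. The theorem follows from the triangle inequality and the Lipschitz bound on $\lV^\star$.
\end{proof}

\begin{remark}
Eq.~\ref{eq:average} remains informative with continuous observations, where individual histories may have mass zero. The term $2KL_{\ltau}$ is the price of feeding the optimal policy an encoded belief. The original proof identifies the latent value of that policy with the optimal latent value, a step that is justified when the encoder is exact. Allowing an arbitrary $W$ in Lemma~\ref{lem:transfer} removes the need for it.
\end{remark}

\end{document}
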